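# Entanglement Across Frequency Bands Unlocks Keyless Covert Secrecy over Low-Noise Bosonic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson *et al.* found the covert secrecy capacity $L_{\rm sec}$ of the lossy thermal-noise bosonic channel and achieved it with coherent states and a secret key of rate $K_0$. We ask how much of this capacity survives with less key when a narrow, noisier auxiliary band is also available. The warden collects the second beamsplitter output of each band but not the purification of the noise. We solve the problem to leading order as the noise $N$ of the main band vanishes, with the relative width $\zeta$ of the auxiliary band satisfying $N\ll\zeta\ll N\log^2(1/N)$. Key rate $xK_0$, $0\le x\le1$, then supports exactly the fraction $1-(1-x)/H$ of $L_{\rm sec}$, for an explicit constant $H$. The auxiliary band has negligible capacity of its own. Yet if its transmittance exceeds $1/2$, a constant fraction of $L_{\rm sec}$ is achievable with no key, even when the warden collects most of the main band. Whenever the auxiliary band helps at leading order, codewords entangled across the bands are necessary.

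## I. Introduction

Covert communication hides the existence of a transmission, while secrecy hides its content. Anderson *et al.* [1, Thm. 1] showed that a thermal bosonic channel supports both at the full covert rate $L_{\rm sec}$, provided that Alice and Bob spend a key of rate $K_0$. They left converse bounds on key length open. If the warden Willie receives at least half of the light, he can simulate Bob, and nothing secret can be sent without a key.

### A. Motivation

The free-space link evaluated in [1, Sec. V] has wavelength-dependent transmittance and noise, and it is evaluated one wavelength at a time. It is natural to expect that a band which carries almost no information can be ignored. We show that this fails when key is scarce. A photon in a quiet band can carry about $\log(1/N)$ nats. A few entangled partner photons in a noisy band can decide which receiver is able to tell it from the background.

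### B. Prior Work and Research Gap

The covert capacity of the bosonic channel was derived in [2], [3]. Minimum key rates are known for classical channels [4] and for finite-dimensional classical-quantum channels [5]. Neither of these models permits entangled codewords.

Bosonic wiretap channels are studied in [6]–[8], and coherent states are optimal for degradable pure loss [7]. The entropy photon-number inequality [9] and exact low-noise quantum capacities (see, e.g., [10]) are recent advances. They do not supply what a key converse needs here, namely an upper bound on Willie's output entropy in terms of Bob's across unequal bands.

Private capacity is nonadditive for specially built finite-dimensional channels [11], [12]. Quantum illumination uses a stored idler to defeat passive eavesdropping in a two-way protocol [13]. Our construction is related in spirit, but it is one-way and every photon passes through Willie's beamsplitter. To our knowledge, unbounded superadditivity has not been reported for thermal-loss wiretap channels.

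### C. Our Contributions

Theorem 1 gives the trade-off between covert secret rate and key rate to leading order, for a main band with vanishing noise and a suitably narrow auxiliary band. In this regime:

1. With no key, entangled codewords can exceed the sum of the two separate capacities by an unbounded factor.
2. Codewords that are separable across the bands gain nothing from the auxiliary band.
3. The key rate $K_0$ of [1] remains necessary for the full rate $L_{\rm sec}$.

The converse covers all quantum codewords. It uses an entropy derivative formula in the tradition of [14], [15], expressed through the monotone metrics of [16]. We combine this with a comparison of estimation errors between receivers and with a channel extension inspired by [17].

Section II states the model and Section III gives the main result. Section IV evaluates it and Section V concludes. The lemmas are proved in the appendices.

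## II. Preliminaries

### A. Notation

Logarithms are natural and $[a]^+=\max(a,0)$. We write $S$ for von Neumann entropy and $D$ for quantum relative entropy. For $r\in[0,1]$, let $\bar r=1-r$. On complex quantities a bar denotes conjugation. Primed channel quantities belong to the auxiliary band.

### B. Channel and System Model

A band with parameters $\eta\in(0,1)$ and $N>0$ mixes each input mode with an independent thermal mode of mean photon number $N$ on a beamsplitter of transmittance $\eta$. Bob and Willie receive the two outputs. Alice has $n$ modes of a main band $(\eta,N)$ and $\lfloor\zeta n\rfloor$ modes of an auxiliary band $(\eta',N')$. Her innocent input is vacuum.

The constants of [1] are

$$c_{\rm cov}=\frac{\sqrt{2\eta N(1+\eta N)}}{1-\eta},\qquad c_{\rm rel}=\eta\log\frac1p,\qquad c_{\rm key}=(1-\eta)\log\frac1q,$$

where $\nu_B=(1-\eta)N$, $\nu_W=\eta N$, $p=\nu_B/(1+\nu_B)$, and $q=\nu_W/(1+\nu_W)$. Set $L_{\rm sec}=c_{\rm cov}c_{\rm rel}$ and $K_0=c_{\rm cov}c_{\rm key}$.

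Bob's channel is pure loss with transmittance $\tau_B=\eta(1-p)$, followed by a quantum-limited amplifier of gain $1+\nu_B$. Willie's has transmittance $\tau_W=(1-\eta)(1-q)$ and gain $1+\nu_W$. Substitution gives

$$1-\tau_B=(1+1/N)p,\qquad 1-\tau_W=(1+1/N)q. \tag{1}$$

We measure Bob's advantage by

$$k=\frac{\eta}{1-\eta},\qquad h=\frac{1-\tau_W}{1-\tau_B}=\frac qp=k\,\frac{1+\nu_B}{1+\nu_W}. \tag{2}$$

Note that $h>1$ exactly when $\eta>1/2$.

Let an input $\rho$ have total mean photon numbers $E$ and $E'$ in the two bands. For $U\in\{B,W\}$, let $\sigma_U$ be the output over both bands and $\sigma_U^{(0)}$ the innocent output. Define

$$\Delta_U=S(\sigma_U)-S(\sigma_U^{(0)}),\qquad D_U=D(\sigma_U\|\sigma_U^{(0)}).$$

The innocent outputs are thermal, so

$$D_B=c_{\rm rel}E+c_{\rm rel}'E'-\Delta_B,\qquad D_W=c_{\rm key}E+c_{\rm key}'E'-\Delta_W. \tag{3}$$

We use two known facts.

- Vacuum minimizes the output entropy of any product of phase-insensitive Gaussian channels [18]. In particular, $\Delta_U\ge0$.
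- Consider two $n$-mode states with mean photon number at most $E$ and trace distance at most $\epsilon\le1/2$. Their entropies differ by at most $2\epsilon nS_{\rm th}(E/(n\epsilon))+h_2(\epsilon)$, where $S_{\rm th}$ is the one-mode thermal entropy and $h_2$ is the binary entropy [19, Lem. 15].

### C. Covertness, Secrecy, and Reliability

A code assigns an input state $\rho^{m,z}$ to each message $m\in\mathcal M$ and key $z\in\mathcal K$, which are uniform and independent. Codewords may be mixed, so Alice may use private randomness. Bob's measurement may depend on $z$.

Fix $\delta>0$. We impose the criteria of [1] as $n\to\infty$:

- *Covertness:* the average input has $D_W\le\delta$.
- *Secrecy:* $\max_m\|\sigma_W^m-\breve\sigma\|_1\to0$ for some states $\breve\sigma$ independent of $m$, where $\sigma_W^m$ is averaged over the key.
- *Reliability:* Bob's average error probability tends to zero.

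## III. Fundamental Limits on Covert Secrecy with Limited Key

**Definition 1.** The capacity $L(K)$ is the supremum of $\liminf\log|\mathcal M|/\sqrt{n\delta}$ over covert, secret, and reliable code sequences with $\log|\mathcal K|\le K\sqrt{n\delta}$. The capacity $L_{\rm sep}(K)$ is defined in the same way, with every codeword separable across the two bands.

Separable codewords include all mixtures of coherent states. They also allow arbitrary entanglement within each band.

**Theorem 1.** Fix $\eta,\eta'\in(0,1)$, $N'>0$, and $x\in[0,1]$. Let $N\to0$ with $\zeta/N\to\infty$ and $\zeta/(N\log^2N)\to0$. Then

$$\frac{L(xK_0)}{L_{\rm sec}}\to1-\frac{1-x}{H},\qquad H=\max\{1,k,h'\},$$

$$\frac{L_{\rm sep}(xK_0)}{L_{\rm sec}}\to1-\frac{1-x}{H_0},\qquad H_0=\max\{1,k\}.$$

*Proof:* Let $\omega=c_{\rm cov}'\sqrt\zeta/c_{\rm cov}$, the ratio of the two covert photon budgets. The hypotheses say that $\omega\to\infty$ and $\omega/c_{\rm rel}\to0$. We also have $kc_{\rm key}=c_{\rm rel}+O(1)$.

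**Achievability:**

**Construction:** Place one photon in $d^g$ modes of the main band, and place $g$ partner photons in disjoint groups of $d$ auxiliary modes:

$$|\psi_g\rangle=d^{-g/2}\sum_{i_1,\dots,i_g=1}^d|i_1\cdots i_g\rangle_0\,|i_1\rangle_1\cdots|i_g\rangle_g .$$

Each label identifies the occupied mode. For $g\ge1$ take $d=\lceil q^{-1/(g(1-\tau_W'))}\rceil$. Let $\psi_0$ be one photon in one main-band mode.

Every lost partner adds $\log d$ to the entropy of the surviving photons. Willie typically loses just enough partners for the main photon to blend into his background. Bob loses fewer, by the factor $h'$.

**Lemma 1.** For fixed $g\ge1$ and $N\to0$,

$$D_B(\psi_g)\ge\Big(1-\frac1{h'}\Big)c_{\rm rel}-O(1),\qquad D_W(\psi_g)\le\frac{c_{\rm key}}{\sqrt{g(1-\tau_W')}}+O(1).$$

Moreover, $D_B(\psi_0)\ge c_{\rm rel}-O(1)$ and $D_W(\psi_0)\le c_{\rm key}+O(1)$.

**Lemma 2.** Fix the channel, $\zeta>0$, $g\ge1$, and $x_0,x_1\ge0$ with $x_0+x_1\le1$. Put $\bar D_U=x_0D_U(\psi_0)+x_1D_U(\psi_g)$ and $c=c_{\rm cov}(1+g^2/\omega^2)^{-1/2}$. Then

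$$L(K)\ge c\bar D_B-[c\bar D_W-K]^+.$$

When $x_1=0$, the auxiliary band stays in vacuum.

The proofs are in Appendices A and B. For fixed $g$, we have $c/c_{\rm cov}\to1$. Apply Lemma 2 with $K=xK_0$, let $N\to0$, and then let $g\to\infty$. Three choices give the following fractions of $L_{\rm sec}$:

| $(x_0,x_1)$ | Limiting fraction achieved |
|---|---|
| $(x,0)$ | $x$ |
| $(1,0)$ | $1-(1-x)/k$ |
| $(x,1-x)$ | $1-(1-x)/h'$ |

The first two use separable codewords. This proves both lower bounds.

**Converse:** The next inequality shows that no input trades Bob's entropy against Willie's better than these states do. Its proof occupies Appendices C–E.

**Lemma 3.** There is a constant $C$, depending only on $\eta,\eta',N'$, such that for $N\le1$, any numbers of modes, and every finite-energy input,

$$\Delta_B\ge\frac kH\,\Delta_W-C(E+E').$$

For inputs separable across the bands, $H$ may be replaced by $H_0$.

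Now let $E,E'$ refer to the average input of a code. They are finite because $D_W$ is finite. Discard the auxiliary band and use the maximum-entropy property of thermal states. This shows that $\delta/n$ is at least the relative entropy between thermal states of means $\nu_W+(1-\eta)E/n$ and $\nu_W$. Hence $E/n\to0$, and that relative entropy is $(1+o(1))(E/n)^2/c_{\rm cov}^2$. Treating the auxiliary band in the same way yields

$$E\le(1+o(1))c_{\rm cov}\sqrt{n\delta},\qquad E'\le(1+o(1))\,\omega c_{\rm cov}\sqrt{n\delta}. \tag{4}$$

Let $\langle\cdot\rangle$ denote the average over codewords. Fano's inequality and the Holevo bound give

$$(1-o(1))\log|\mathcal M|\le I(MZ;B)+O(1)\le\langle D_B\rangle+O(1). \tag{5}$$

Secrecy and continuity of conditional entropy [19, Lem. 2] give $I(M;W)\le o(1)\log|\mathcal M|+O(1)$. Therefore

$$\langle D_W\rangle\le I(MZ;W)+\delta\le\log|\mathcal K|+o(1)\log|\mathcal M|+O(1). \tag{6}$$

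By (3) and Lemma 3, after enlarging $C$,

$$\langle D_B\rangle\le\Big(1-\frac1H\Big)c_{\rm rel}E+\frac kH\langle D_W\rangle+C(E+E').$$

Combining this with (4)–(6), we obtain

$$L(xK_0)\le\Big(1-\frac{1-x}H\Big)L_{\rm sec}+O\big(c_{\rm cov}(1+\omega)\big).$$

The last term is $o(L_{\rm sec})$. The separable case is identical, with $H_0$ in place of $H$. ∎

**Corollary 1.** In the regime of Theorem 1, suppose $\eta\le1/2<\eta'$. The keyless capacity of the two bands together, divided by the sum of their separate keyless capacities, tends to infinity.

*Proof:* The main band alone has keyless capacity zero, since Willie can simulate Bob. By (3)–(5), the auxiliary band alone carries at most $\omega c_{\rm cov}c_{\rm rel}'=o(L_{\rm sec})$, even with unlimited key. Together they achieve $(1-1/h'-o(1))L_{\rm sec}$. ∎

*Remark 1.* We use only the secrecy model of [1]. The entanglement-generation formula in [1, Thm. 2] is positive even when $(1-\eta)N\ge\eta$, where Bob's channel is entanglement breaking. It therefore cannot hold as stated, and nothing here relies on it.

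## IV. Performance Analysis

For $\eta\le1/2<\eta'$, the limiting keyless fraction of $L_{\rm sec}$ is

$$1-\frac1{h'}=\frac{2\eta'-1}{\eta'\,[1+(1-\eta')N']}.$$

It does not depend on how much of the main band Willie collects. For $\eta'=0.9$ it takes the following values:

| $N'$ | Entangled codewords | Separable codewords |
|---|---|---|
| $0.1$ | $0.880$ | $0$ |
| $1$ | $0.808$ | $0$ |
| $9$ | $0.468$ | $0$ |

In the last row, Bob's auxiliary channel is entanglement breaking. The gain thus requires entanglement at the transmitter, although none needs to survive the link.

These values are limits. Our error terms decay only as inverse powers of $\omega$ and $\log(1/N)/\omega$, so the table does not predict performance at a particular noise level.

## V. Conclusion

We determined the leading-order trade-off between covert secret rate and key rate for a low-noise band assisted by a narrow noisy band. The key of [1] cannot be shortened at full rate. Below full rate, entanglement across bands can remove the key altogether, and the main band inherits the advantage $h'$ of the auxiliary band. The exact two-band capacity at fixed noise remains open, as does the design of practical sources and receivers for the states $\psi_g$.

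## Appendix A: Proof of Lemma 1

Consider a receiver with loss transmittances $\tau,\tau'$. Let $q_j=\nu_j/(1+\nu_j)$ be its noise parameter on the modes of photon $j$.

After loss, a random set $\mathcal T$ of photons survives, in the corresponding marginal $\rho_{\mathcal T}$ of $\psi_g$. Let $D_{\mathcal T}$ be the relative entropy between the amplified $\rho_{\mathcal T}$ and $\sigma^{(0)}$. Convexity and the entropy bound for mixtures give

$$\mathbb E D_{\mathcal T}-(g+1)\log2\le D(\sigma\|\sigma^{(0)})\le\mathbb E D_{\mathcal T}.$$

Let $J\sim{\rm Bin}(g,1-\tau')$ count the lost partners. It is independent of whether photon $0$ survives.

**Lower bound:** If $0\in\mathcal T$, then $\rho_{\mathcal T}$ is a uniform mixture of $d^J$ pure states. For a pure input, the amplifier's signal and idler have equal entropies. Photon $j$ adds $\nu_j$ photons to the idler, so this entropy exceeds its innocent value by at most $\sum_{j\in\mathcal T}\nu_j\log(1/q_j)$. The same photon adds $1+\nu_j$ photons to the signal. Hence

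$$D_{\mathcal T}\ge\log(1/q_0)-J\log d.$$

For Bob this gives

$$D_B\ge\tau_B\big[\log(1/p)-g(1-\tau_B')\log d\big]-(g+1)\log2.$$

The choice of $d$ and (2) yield the stated bound.

**Upper bound:** On one group of modes $b_i$, the amplifier acts on single-photon operators by

$$|i\rangle\langle i_*|\mapsto \nu_j^{-1}\,b_i^\dagger b_{i_*}\,\sigma^{(0)}. \tag{7}$$

Wick's theorem gives

$$\nu_j^{-2}\operatorname{tr}\big[\sigma^{(0)}b_i^\dagger b_{i_*}b_l^\dagger b_{l_*}\big]=\delta_{ii_*}\delta_{ll_*}+q_j^{-1}\delta_{il_*}\delta_{i_*l}.$$

Bounding relative entropy by the order-two Rényi divergence, we find

$$D_{\mathcal T}\le\log\sum_{\mathcal V\subseteq\mathcal T}\operatorname{tr}\rho_{\mathcal V}^2\prod_{j\in\mathcal V}q_j^{-1}.$$

If $0\in\mathcal V$, then $\operatorname{tr}\rho_{\mathcal V}^2\le d^{-J}$. Thus

$$D_W\le\tau_W\,\mathbb E[\log(1/q)-J\log d]^++g\log(1+1/q')+\log2.$$

Finally, $\log d\ge\log(1/q)/\mathbb EJ$ and $\mathbb E[1-J/\mathbb EJ]^+\le(\mathbb EJ)^{-1/2}$. Setting $g=J=0$ in the two bounds gives the claims for $\psi_0$. ∎

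## Appendix B: Proof of Lemma 2

We use frames, as in covert pulse-position modulation [20]. Fix a small $\vartheta>0$ and take $F=\lfloor(1-\vartheta)c\sqrt{n\delta}\rfloor$ frames. Each has one main subframe of $\lfloor n/F\rfloor$ modes and $g$ auxiliary subframes of $\lfloor\zeta n/(gF)\rfloor$ modes.

Fractions $x_0$ and $x_1$ of the frames contain $\psi_0$ and $\psi_g$, with each photon in its own subframe. The other frames contain vacuum. A random codeword $X$ applies an independent Haar-random passive unitary to every subframe.

**Average output:** The average input is a product over subframes. Each occupied subframe holds a maximally mixed single photon. By (7), such a subframe with $v$ modes has output $(1+Y)\sigma^{(0)}$, where

$$Y=\tau\Big(\frac{\hat n}{v\nu}-1\Big)$$

and $\hat n$ counts its photons.

Under $\sigma^{(0)}$, the variable $Y$ has mean zero and absolute moments $\mathbb E|Y|^j=O(v^{-j/2})$. For Willie its variance is $2/(vc_{\rm cov}^2)$, with $c_{\rm cov}'$ in the auxiliary band. Expanding $\mathbb E(1+Y)\log(1+Y)$ shows that his average output $\bar\sigma_W$ satisfies

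$$D(\bar\sigma_W\|\sigma_W^{(0)})\le(1+o(1))\frac{F^2}{nc_{\rm cov}^2}\Big(1+\frac{g^2}{\omega^2}\Big)\le(1-\vartheta)^2\delta+o(1). \tag{8}$$

**Concentration:** For either receiver, $\sigma_X$ commutes with every subframe photon number, and hence with $\bar\sigma$. For small real $s$, the quantity $\operatorname{tr}\sigma_X^{1+s}\bar\sigma^{-s}$ is independent of $X$ and factors over frames.

Each factor converges to $\operatorname{tr}\sigma^{1+s}(\sigma^{(0)})^{-s}$, where $\sigma$ is the output of that frame's signal state. Indeed, $Y\to0$ in all moments, $1+Y\ge1-\tau>0$, and $\sigma(\sigma^{(0)})^{-1}$ is polynomially bounded in photon number by (7). The logarithm of the limit is $sD(\sigma\|\sigma^{(0)})+O(s^2)$.

By Chernoff's bound, $\log\sigma_X-\log\bar\sigma$ therefore lies within $F\vartheta$ of $F\bar D_U$, except with probability $e^{-\Omega(F)}$ under $\sigma_X$.

**Reliability and secrecy:** Draw independent codewords indexed by $\mathcal M\times\mathcal K\times\mathcal S$. Alice picks the last index privately. Bob uses the square-root measurement built from the projectors $\{\sigma_X\ge e^{F(\bar D_B-\vartheta)}\bar\sigma_B\}$. The Hayashi–Nagaoka inequality [21] bounds his expected error by

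$$2e^{-\Omega(F)}+4|\mathcal M||\mathcal S|e^{-F(\bar D_B-\vartheta)}.$$

For Willie, truncate each $\sigma_X$ to $\{\sigma_X\le e^{F(\bar D_W+\vartheta)}\bar\sigma_W\}$. Apply $\|A\|_1^2\le\operatorname{tr}A^2\bar\sigma_W^{-1}$ to the centered average of the truncated states. Independence gives

$$\mathbb E\|\sigma_W^m-\bar\sigma_W\|_1\le2e^{-\Omega(F)}+\Big(\frac{e^{F(\bar D_W+\vartheta)}}{|\mathcal K||\mathcal S|}\Big)^{1/2}.$$

Up to rounding, choose

$$\log|\mathcal K|=K\sqrt{n\delta},\quad \log|\mathcal S|=[F(\bar D_W+2\vartheta)-\log|\mathcal K|]^+,\quad \log|\mathcal M|=F(\bar D_B-2\vartheta)-\log|\mathcal S|.$$

Both bounds are then $e^{-\Omega(F)}$. Fix a codebook that is at least as good as average for error plus leakage, and keep the better half of its messages. Every remaining message has error and leakage $e^{-\Omega(F)}$.

**Covertness:** Willie's resulting state is within $e^{-\Omega(F)}$ of $\bar\sigma_W$ and has the same mean photon number in each band. By (3) and entropy continuity, its relative entropy to $\sigma_W^{(0)}$ differs from that in (8) by $o(1)$. Letting $\vartheta\to0$ completes the proof. ∎

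## Appendix C: An Entropy Derivative Formula

A *tap* $(\tau,q)$ splits off a fraction $\tau$ of an input mode and sends it through a quantum-limited amplifier. If $0<q<1$, the gain is $1/(1-q)$ and the tap outputs the signal. If $q>1$, the gain is $1/(1-1/q)$ and the tap outputs the idler.

A *receiver* $U$ assigns to each band a finite list of taps of total weight at most one. Thus Bob is $(\tau_B,p)$ and Willie is $(\tau_W,q)$ in the main band. We define $\Delta(U)$ as before. For each input mode $l$, put

$$c_l^U(r)=\sum_{\text{taps of }l}\frac{\tau}{r+q\bar r}.$$

For a tap with output mode $b$, let $\phi=\sqrt{|1-q|/\tau}\;b$ if $q<1$, and use $b^\dagger$ in place of $b$ if $q>1$. A coherent input $|\alpha\rangle$ produces independent displaced thermal outputs with $\langle\phi\rangle=\alpha_l$. For vacuum input, $\langle\phi\phi^\dagger\rangle=1/\tau$ and $\langle\phi^\dagger\phi\rangle=q/\tau$.

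Let $a_l$ be the input annihilation operator. Write $E_l=\operatorname{tr}\rho a_l^\dagger a_l$, $\sigma=U(\rho)$, and $T=U(a_l\rho)$. Define the estimation error

$$y_l^U(r)=\inf_Z\big\{E_l-2\operatorname{Re}\operatorname{tr}Z^\dagger T+\bar r\operatorname{tr}\sigma Z^\dagger Z+r\operatorname{tr}\sigma ZZ^\dagger\big\}, \tag{9}$$

where $Z$ ranges over bounded output operators. Taking $Z=0$ gives an upper bound. Dropping the last term and applying Cauchy–Schwarz in a dilation gives a lower bound. The result is

$$-rE_l/\bar r\le y_l^U(r)\le E_l. \tag{10}$$

In particular, $y_l^U(0)\ge0$.

Call $\rho$ *regular* if it has bounded photon number and $\rho\ge\epsilon|0\rangle\langle0|$ for some $\epsilon>0$. Every finite-energy state is a trace-norm limit of regular states with bounded energy. Entropy inequalities for regular states therefore extend to all finite-energy states.

**Lemma 4.** Let $\rho$ be regular. Form $U_u$ by joining the taps of $U_0$, with weights multiplied by $1-u$, and those of $U_1$, with weights multiplied by $u$. Then $\Delta(U_u)$ is continuous on $[0,1]$, and for $0<u<1$,

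$$\frac{d}{du}\Delta(U_u)=\sum_l\int_0^1\big[c_l^{U_1}(r)-c_l^{U_0}(r)\big]\,y_l^{U_u}(r)\,dr.$$

*Proof:* Continuity follows from the energy bound. A tap of weight zero outputs an independent thermal state and does not affect $\Delta$.

A regular state is a finite linear combination of derivatives of $|\alpha\rangle\langle\alpha|$ at zero. Hence $\sigma$ and $T$ are polynomials in the output mode operators times $\sigma^{(0)}$, with coefficients smooth in the positive weights. Also, identities linear in $\rho$ can be checked on coherent inputs. For one tap of mode $l$, this gives

$$(1-q)T=\phi\sigma-q\sigma\phi,\qquad \operatorname{tr}\phi^\dagger T=E_l,\qquad \partial_\tau\sigma=\frac{[\phi^\dagger,T]+{\rm h.c.}}{2(1-q)}. \tag{11}$$

We next justify differentiating the entropy. Since $\sigma\ge\epsilon\sigma^{(0)}$, we have $0\le-\log\sigma\le\Xi:=-\log(\epsilon\sigma^{(0)})$ as quadratic forms. The contractions $\Xi^{-1/2}(\log\sigma)\Xi^{-1/2}$ are weakly continuous in the weights. This follows from dominated convergence in the resolvent integral for the logarithm, tested on finite-photon vectors.

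Klein's inequality places $S(\tilde\sigma)-S(\sigma)$ between $-\operatorname{tr}(\tilde\sigma-\sigma)\log\tilde\sigma$ and $-\operatorname{tr}(\tilde\sigma-\sigma)\log\sigma$. Thus, in an eigenbasis of $\sigma$ with eigenvalues $\lambda_i$,

$$\partial_\tau S=-\operatorname{tr}(\partial_\tau\sigma)\log\sigma=\frac1{1-q}\sum_{i,j}\bar\phi_{ij}T_{ij}\log\frac{\lambda_i}{\lambda_j}.$$

The sum converges absolutely, because $|\log\lambda_i|\le\langle i|\Xi|i\rangle$ and $\sigma$ has all photon-number moments.

Put $\mu_{ij}=r\lambda_i+\bar r\lambda_j$. We have

$$\log\frac{\lambda_i}{\lambda_j}=\int_0^1\frac{\lambda_i-\lambda_j}{\mu_{ij}}\,dr,\qquad (r+q\bar r)(\lambda_i-\lambda_j)=(1-q)\mu_{ij}-(\lambda_j-q\lambda_i).$$

Together with (11) and Tonelli's theorem, these give

$$\partial_\tau S=\int_0^1\Big(E_l-\sum_{i,j}\frac{|T_{ij}|^2}{\mu_{ij}}\Big)\frac{dr}{r+q\bar r}.$$

Entrywise minimization in (9) identifies the bracket with $y_l(r)$, which is therefore integrable. The chain rule finishes the proof. ∎

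**Lemma 5.** Consider receivers with one signal tap per band. Vary the tap $(\tau,q)$ in a band of input energy $E$, keeping the other band fixed. For every finite-energy input:

(a) $\Delta$ is nonnegative and concave in $\tau\in[0,1]$.

(b) Increasing $\tau$ increases $\Delta$ by at most $E\log(1/q)/(1-q)$.

(c) Replacing $q_1$ by $q_2$ changes $\Delta$ by at most $E|\log(q_1/q_2)|$.

*Proof:* Nonnegativity is [18]. A beamsplitter turns two taps with equal $q$ into one tap of their total weight and an independent thermal mode. Strong subadditivity for taps of weights $\tau,\epsilon,\epsilon$ thus gives $\Delta(\tau+2\epsilon)+\Delta(\tau)\le2\Delta(\tau+\epsilon)$. With continuity, this proves (a).

Part (b) follows from Lemma 4 and $y_l\le E_l$. For (c), use Lemma 4, the bound $\bar r|y_l|\le E_l$ from (10), and

$$\int_0^1\frac{(q_1-q_2)\,dr}{(r+q_1\bar r)(r+q_2\bar r)}=\log\frac{q_1}{q_2}.\qquad∎$$

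## Appendix D: Bands with Equal Advantage

Assign a complex label $\xi_j$ to each output mode of a receiver. Let $\ell(\xi)$ be the vector whose $l$th entry is the sum of the labels over the taps of input mode $l$. Define the Hermitian forms

$$G^+(\xi)=\sum_j\frac{|\xi_j|^2}{\tau_j},\qquad G^-(\xi)=\sum_j\frac{q_j|\xi_j|^2}{\tau_j}.$$

For $h\ge1$, call receivers $(U,V)$ *$h$-matched* if their label spaces have a linear identification preserving $\ell$, and there are Hermitian forms $\Lambda,P,Q,\Gamma$ such that

$$\Lambda\ge|\ell|^2,\qquad \pm(\Gamma-\Lambda)\le P,\qquad \pm\Gamma\le Q,$$

$$\Lambda\le G_U^+\le\Lambda+P/h,\qquad G_U^-\le Q/h,\qquad G_V^+\ge\Lambda+hP,\qquad G_V^-\ge hQ.$$

**Lemma 6.** If $(U,V)$ is $h$-matched, $0\le s\le r<1$, and $\bar s\le h\bar r$, then $y_l^U(s)\le y_l^V(r)$.

*Proof:* Let $\mathsf W(\xi)$ be the Weyl operator $\exp\sum_j(\xi_j\phi_j^\dagger-\bar\xi_j\phi_j)$, divided by its expectation for vacuum input. The adjoint channel maps it to the normally ordered input displacement with amplitude $\ell(\xi)$.

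By Kaplansky's density theorem, it suffices in (9) to take finite sums $Z=\sum_i f_i\mathsf W(\xi^i)$. Use the same coefficients and labels for both receivers. The linear terms of (9) then agree.

Regard each form as its matrix on the labels $\xi^i$. In the rest of this proof, matrix products, powers, and exponentials are entrywise. Let $\chi_{ij}$ be the normally ordered characteristic function of $\rho$ at $\ell(\xi^j)-\ell(\xi^i)$. By the Weyl relations, $\operatorname{tr}\sigma Z^\dagger Z$ and $\operatorname{tr}\sigma ZZ^\dagger$ are the quadratic forms in $f$ with matrices

$$\chi\,e^{G^++\overline{G^-}}\qquad\text{and}\qquad\chi\,e^{\overline{G^+}+G^-}.$$

For the input itself, $G^+=|\ell|^2$ and $G^-=0$, and both matrices are Gram matrices. Since $\Lambda\ge|\ell|^2$, the Schur product theorem gives $\chi e^\Lambda\ge0$ and $\chi e^{\bar\Lambda}\ge0$.

Set $X=P+\bar Q$, $Y=\Gamma-\Lambda+\bar\Gamma$, and $X_U=G_U^+-\Lambda+\overline{G_U^-}$, and define $X_V$ likewise. Then $0\le X_U\le X/h$, $X_V\ge hX$, and $\pm Y\le X$. By the Schur product theorem and induction,

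$$X_U^j\le h^{-j}X^j,\qquad X_V^j\ge h^jX^j,\qquad \pm Y^j\le X^j.$$

The matrix $\Lambda+Y$ is real. Hence the quadratic cost for $V$ minus that for $U$ has matrix $\chi e^\Lambda A_1+\chi e^{\bar\Lambda}\bar A_2$, where

$$A_1=\bar re^{X_V}-\bar se^{X_U}+(r-s)e^Y,\qquad A_2=re^{X_V}-se^{X_U}-(r-s)e^Y.$$

The constant terms of both power series vanish. For $j\ge1$, their $j$th terms are at least $X^j/j!$ times, respectively,

$$h\bar r-\bar s/h-(r-s)=(h+1)(\bar r-\bar s/h)\ge0$$

and $hr-s/h-(r-s)\ge0$. Thus $A_1,A_2\ge0$, and every test operator costs $U$ no more than it costs $V$. ∎

**Lemma 7.** If both bands have the same value $h>1$ in (2), then $\Delta_B\ge\Delta_W$ for every finite-energy input.

*Proof:* **Extension:** In each band, with its own $p<q$, define

$$t=\frac{q(1-p^2)}{(p+q)(1-pq)},\qquad 1-t=\frac{p(1-q^2)}{(p+q)(1-pq)},$$

$$B_1=\{(t,p),(1-t,1/q)\},\qquad W_1=\{(1-t,q),(t,1/p)\}.$$

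These receivers arise by splitting the input, amplifying both arms, and exchanging the idlers. They are complementary, so $\Delta(B_1)=\Delta(W_1)$ for pure inputs. Let $B_u,W_u$ interpolate from $B,W$ to $B_1,W_1$ as in Lemma 4.

**Matching:** It suffices to treat one input mode, since the forms add over modes. For $(B,W)$, take $\Lambda=|\ell|^2$, $P=(N+1)|\ell|^2$, $Q=N|\ell|^2$, and $\Gamma=0$. This pair is $k$-matched, and hence $h$-matched because $h\le k$.

For $(B_1,W_1)$, put $w=\sqrt{t(1-t)}$ and use the respective labels

$$\big(t\ell+wz/\sqrt h,\ (1-t)\ell-wz/\sqrt h\big),\qquad\big((1-t)\ell+wz\sqrt h,\ t\ell-wz\sqrt h\big).$$

With $\lambda=(1+pq)/(p+q)\ge1$, take $\Lambda=|\ell|^2$, $P=|z|^2$, $\Gamma=|\ell|^2-|z|^2$, and

$$Q=\lambda(|\ell|^2+|z|^2)-2\sqrt{\lambda^2-1}\,\operatorname{Re}(\bar\ell z).$$

Substitution gives $G_{B_1}^+=\Lambda+P/h$, $G_{B_1}^-=Q/h$, $G_{W_1}^+=\Lambda+hP$, and $G_{W_1}^-=hQ$. The matrices of $Q\pm\Gamma$ have positive trace and zero determinant. So this pair is also $h$-matched.

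For $(B_u,W_u)$, take the direct sum of the two sets of forms, divided by $1-u$ and $u$ respectively. All conditions are preserved, since $|\ell_0|^2/(1-u)+|\ell_1|^2/u\ge|\ell_0+\ell_1|^2$.

**Comparison of weights:** Let $a_B=t-\tau_B$ and $a_W=1-t-\tau_W$. The identities

$$t(1-pq)=\tau_B\frac{1+2\nu_B}{1+2\eta\nu_B},\qquad(1-t)(1-pq)=\tau_W\frac{1+2\nu_W}{1+2(1-\eta)\nu_W}$$

show that $a_B\ge tpq$ and $a_W\ge0$. By (2),

$$ha_B-a_W=t-h(1-t)=\frac{(h-1)pq}{1-pq}\ge0. \tag{12}$$

The weights in Lemma 4 are

$$f_B(r)=\frac{a_B}{r+p\bar r}+\frac{1-t}{r+\bar r/q},\qquad f_W(r)=\frac{a_W}{r+q\bar r}+\frac t{r+\bar r/p}.$$

Write $F_U(r)=\int_r^1f_U$. If $h\bar r\le1$, then $1-h\bar r\le r$ and (12) give

$$hf_B(1-h\bar r)\ge\frac{ha_B}{r+q\bar r}+\frac{h(1-t)}{r+\bar r/p}\ge f_W(r).$$

Integration yields

$$F_B(1-h\bar r)\ge F_W(r). \tag{13}$$

Next let $\theta(r)=hr/(hr+\bar r)\ge r$. Using (1) and (12),

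$$\frac{d\theta}{dr}f_W(\theta)-f_B(r)=\frac{(h-1)\bar r}{hr+\bar r}\cdot\frac{pr/N+(a_B-tpq)\bar r/q}{(r+p\bar r)(r+\bar r/q)}\ge0.$$

Therefore

$$F_B(r)\le F_W(\theta(r))\le F_W(r). \tag{14}$$

**Coupling:** For $0<v<F_W(0)$, define $r(v)$ by $F_W(r(v))=v$. Define $s(v)$ by $F_B(s(v))=v$ if $v<F_B(0)$, and set $s(v)=0$ otherwise. Inequalities (14) and (13) give $s\le r$ and $\bar s\le h\bar r$. For regular inputs, integrating Lemma 6 over $v$ gives

$$\int_0^1f_W\,y_l^{W_u}\ge\int_0^1f_B\,y_l^{B_u}+[F_W(0)-F_B(0)]\,y_l^{B_u}(0)\ge\int_0^1f_B\,y_l^{B_u}.$$

By Lemma 4, $\Delta_B-\Delta_W\ge\Delta(B_1)-\Delta(W_1)$. This extends to finite-energy inputs and proves the claim for pure states.

Finally, Willie's channel is Bob's followed by a thermal attenuator in each band. Data processing of Holevo information shows that $\Delta_B-\Delta_W$ for a mixed state is at least its average over a spectral decomposition. ∎

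## Appendix E: Proof of Lemma 3

Write $\gtrsim$ for an inequality that holds up to $C(E+E')$. Lemma 5(c) lets us change any noise parameter by a bounded factor at this cost. We therefore display only the weights, writing $\Delta(\tau,\tau')$.

By (3), $N\Delta_W\le C(E+E')$. Errors of order $N$ in the coefficient of $\Delta_W$ can thus also be absorbed.

Lemma 5(a), applied with the endpoint $\tau'=1$, gives

$$\Delta(\tau,\tau_2')\ge\frac{1-\tau_2'}{1-\tau_1'}\,\Delta(\tau,\tau_1')\qquad(\tau_1'\le\tau_2'<1). \tag{15}$$

**Case $\eta\le1/2$:** Here $\tau_B\le\tau_W$. Lemma 5(a), applied with the endpoint $\tau=0$, gives

$$\Delta_B\gtrsim\frac{\tau_B}{\tau_W}\,\Delta(\tau_W,\tau_B').$$

If $h'\ge1$, then (15) gives $\Delta(\tau_W,\tau_B')\gtrsim\Delta_W/h'$. If $h'<1$, then Lemma 5(b) gives $\Delta(\tau_W,\tau_B')\gtrsim\Delta_W$. Since $\tau_B/\tau_W=k+O(N)$, the claim follows.

**Case $\eta>1/2$:** We replace the auxiliary band by one whose advantage is exactly $h$. Choose positive weights $\tau_B'',\tau_W''$ with sum below one and $1-\tau_W''=h(1-\tau_B'')$, as follows.

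- If $h'\ge h$, keep $\tau_W''=\tau_W'$ and decrease Bob's weight.
- If $h'<h$, move along the segment from $(\tau_B',\tau_W')$ toward $(1,0)$ until the ratio equals $h$.

By (15) in the first case and Lemma 5(b) in the second,

$$\Delta_B\gtrsim\min\{1,h/h'\}\,\Delta(\tau_B,\tau_B''),\qquad\Delta(\tau_W,\tau_W'')\gtrsim\Delta_W.$$

These weights belong to a thermal beamsplitter. To see this, set $p''=(1-\tau_B'')/\gamma$ and $q''=(1-\tau_W'')/\gamma$. As $\gamma$ increases from $1$ to $\infty$, the sum

$$\frac{\tau_B''}{1-p''}+\frac{\tau_W''}{1-q''}$$

decreases strictly from $2$ to a value below $1$. Choose $\gamma$ where it equals $1$, and take $\eta''=\tau_B''/(1-p'')$ and $N''=1/(\gamma-1)$. By (1), this band has the required weights and advantage $h$.

For $N\le1$, these parameters stay in a compact subset of $(0,1)\times(0,\infty)$, so the constants from Lemma 5 are uniform. Lemma 7 now gives $\Delta(\tau_B,\tau_B'')\gtrsim\Delta(\tau_W,\tau_W'')$. Since $h=k+O(N)$, we conclude that $\Delta_B\gtrsim(k/H)\Delta_W$.

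**Separable inputs:** By concavity of conditional entropy and [18], the entropy of Bob's auxiliary output, conditioned on his main output, is at least its innocent value. Hence $\Delta_B\ge\Delta_B^{\rm main}$. Subadditivity gives $\Delta_W\le\Delta_W^{\rm main}+c_{\rm key}'E'$.

Apply the inequality just proved to the main-band marginal, with vacuum in an auxiliary band of transmittance $1/2$. This gives $\Delta_B^{\rm main}\gtrsim(k/H_0)\Delta_W^{\rm main}$ and completes the proof. ∎
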